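# The Adaptivity Gap in Distributed Gaussian Mean Estimation with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ independent samples from a Gaussian distribution on $\mathbb R^d$ and sends $b$ bits to a server. The mean and covariance are both unknown, and the server must estimate the mean in Mahalanobis norm. We compare the best non-adaptive and adaptive protocols as $n\to\infty$, in the worst case over all means and nonsingular covariances, with shared randomness allowed. The ratio of their mean squared errors is infinite when $m\le d$. When $m>d$, it lies between $ce^{c\Lambda}$ and $Ce^{C\Lambda}$, where $c,C>0$ are universal constants and
$$\Lambda=\frac{d^2}{mb+d\sqrt m}.$$
Thus non-adaptive protocols are order-optimal exactly when $m>d$ and $mb\gtrsim d^2$. With one bit and $m=100d$ samples per user they lose a factor $e^{\Theta(\sqrt d)}$, although each user can estimate the covariance alone to constant relative accuracy. The lower bound holds for arbitrary encoders and comes from an uncertainty principle on the group of unitriangular matrices. In the matching protocol, each user sends a short hash of a synthetic sample.

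## 1 Introduction

A good quantizer has to match the location and scale of its input. In distributed estimation these are the unknown quantities. An adaptive protocol learns them from a few users and broadcasts them to the others. A non-adaptive protocol must fix every quantizer in advance. How much this costs is a central question in communication-constrained inference (Kipnis and Duchi, 2022; Cai and Wei, 2022; Kumar and Vatedka, 2026).

Kumar and Vatedka study the question for a scalar mean with unknown variance, with one sample and one bit per user. They list vectors and longer messages among their open problems. For vectors, the unknown scale becomes a covariance matrix. In applications such as federated learning, each user also holds many samples.

This suggests a way to avoid feedback. A user with a large constant multiple of $d$ samples can estimate the covariance to small relative error in every direction, and can then shape a quantizer without help. We show that this is not enough. The server does not know the user's covariance estimate, and the uncertainty in that estimate can destroy almost all the information in the message.

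### 1.1 Contributions

For Gaussian data we determine the worst-case asymptotic cost of non-adaptivity for every dimension $d$, local sample size $m$ and message length $b$, up to universal constants in the prefactor and the exponent. There are two transitions. The cost becomes finite at $m=d+1$, and it becomes a constant when $mb$ reaches order $d^2$. Between them it is exponential in $\Lambda$.

The exponential lower bound uses ill-conditioned covariance matrices. For one-bit messages we also prove a polynomial lower bound under a constraint on the condition number.

## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

User $k\in\{1,\dots,n\}$ observes $m$ samples from $\mathcal N(\mu,\Sigma)$ and sends $Y_k\in\{1,\dots,2^b\}$. All samples are independent. The users and the server share randomness that is independent of the data.

A protocol is *non-adaptive* if $Y_k$ depends only on the samples of user $k$ and the shared randomness. It is *adaptive* if $Y_k$ may also depend on $Y_1,\dots,Y_{k-1}$. Encoders are arbitrary measurable maps and may differ between users. Define
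$$
C_{\rm non}=\sup_{K}\ \limsup_{n\to\infty}\ \inf_{\Pi}\ \sup_{(\mu,\Sigma)\in K}\ nm\,\mathbb E\big[(\hat\mu-\mu)^\top\Sigma^{-1}(\hat\mu-\mu)\big]. \tag{1}
$$
Here $K$ ranges over compact sets of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite, and $\Pi$ ranges over non-adaptive protocols. The protocol may know $K$. Define $C_{\rm adapt}$ in the same way using adaptive protocols. Without communication constraints, the sample mean attains the value $d$.

#### 2.1.1 Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Put
$$a=\frac d{\sqrt m},\qquad \Lambda=\frac{a^2}{a+b}=\frac{d^2}{mb+d\sqrt m},\qquad b'=\min\{b,d\}.$$

Write $\Sigma=mLL^\top$, where $L$ is lower triangular with positive diagonal, and let $\theta=(\mu,L)$. The scaled loss in (1) is $n|L^{-1}(\hat\mu-\mu)|^2$.

A user's sample mean is $\bar X=\mu+L\zeta$ with $\zeta\sim\mathcal N(0,I)$. Together with $S=m^{-1}\sum_l(X_l-\bar X)(X_l-\bar X)^\top$, it forms a sufficient statistic. For $m>d$, Bartlett's decomposition (Muirhead, 1982) gives the Cholesky factor of $S$ as
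$$\hat L=LB,\qquad B_{ii}^2\sim\chi^2_{m-i},\qquad B_{ji}\sim\mathcal N(0,1)\quad(j>i). \tag{2}$$
The entries of the lower triangular matrix $B$ are independent of each other and of $\zeta$.

### 2.2 Summary of Results

**Theorem 2.1.** *For all integers $d,m,b\ge1$,*
$$c\,\frac{d^2}{b'}\le C_{\rm adapt}\le\frac\pi2\,\frac{d^2}{b'}.$$
*If $m\le d$, then $C_{\rm non}=\infty$. If $m>d$, then*
$$c\,e^{c\Lambda}\ \le\ \frac{C_{\rm non}}{C_{\rm adapt}}\ \le\ C\,e^{C\Lambda}.$$

The adaptive rate follows from known methods and serves as the benchmark. The main result is the last display. Up to universal constant factors, the regimes are as follows.

| Regime | $C_{\rm non}/C_{\rm adapt}$ |
|---|---|
| $m\le d$, any $b$ | $\infty$ |
| $m>d$ and $b\le d/\sqrt m$ | $\exp\Theta(d/\sqrt m)$ |
| $m>d$ and $d/\sqrt m\le b\le d^2/m$ | $\exp\Theta(d^2/(mb))$ |
| $m>d$ and $b\ge d^2/m$ | $1$ |

With one bit, each user needs order $d^2$ samples before feedback can be dropped at constant cost. With $d$ bits, $d+1$ samples suffice, and the error is then within a constant factor of the centralized error.

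For $b=1$ and $m>d$, Theorem 3.7 shows that the ratio is at least $c\min\{\kappa,d^2/m\}^{1/6}$ when $\Sigma$ is restricted to condition number at most $\kappa$.

### 2.3 Related Work

The closest works treat scalar data. Kipnis and Duchi (2022) find the optimal adaptive one-bit constant for a class of location families. Kumar and Vatedka (2026) treat unknown variance, and we use their two-threshold scheme as a pilot estimator. Cai and Wei (2022) show that unknown variance makes non-interactive Gaussian estimation logarithmically more expensive in communication. The case $d=m=1$ of Theorem 2.1 is a qualitative version of that phenomenon.

We do not use the non-adaptive lower bound of Kumar and Vatedka, which compares two nearby means. In their notation, a fixed threshold between the two means has squared Hellinger distance $(2f_X(0)^2+o(1))\epsilon^2$. This exceeds $\epsilon^2T(f_X)$ for the values of $T(f_X)$ reported there. Our lower bounds average over a large parameter set, so that no encoder can be tuned to the true parameter.

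When a scale is known, interaction is often unnecessary. Cai and Wei (2024) show this for isotropic Gaussians. Miao (2026) and Lau and Scarlett (2026) show it for scalar distributions with a known moment bound. Interaction is known to help for sparse and structured means (Acharya et al., 2022), and it can help exponentially for learning large-margin classifiers (Dagan and Feldman, 2020). The exponential separation here occurs for Gaussian mean estimation with no structural constraint.

Mahalanobis estimation has also been studied under differential privacy. There, nearly linear sample size in $d$ suffices (Brown et al., 2021), while fewer than $d$ samples do not (Gaucher et al., 2026).

Several ingredients are borrowed:

- Bounding Fisher information by message length is the method of Barnes, Han and Özgür (2020).
- Our encoder uses the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021). Noise shaped by the empirical covariance appears in Brown et al. (2021).
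- Using a pilot estimate only at the decoder, and removing interference with random labels, both appear in Lau and Scarlett (2026).
- The lower bound is related to the collapse of Lipschitz maps along the center of the Heisenberg group (Cheeger and Kleiner, 2010; Austin, Naor and Tessera, 2013). Our argument compounds such an effect over $d/2$ coordinates and controls Fisher information with no loss in $d$ or $b$.

## 3 Non-Adaptive Protocols

### 3.1 Decoding Around a Pilot Estimate

The following lemma reduces protocol design to a local calculation.

**Lemma 3.1.** *Suppose that for each $\theta_0=(\mu_0,L_0)$ there is an encoder and a vector $V$, computable from its message, the shared randomness and $\theta_0$, such that*
$$\mathbb E_\theta V=F(u,H),\qquad \mathbb E_\theta|V|^2\le G(u,H),\qquad u=L_0^{-1}(\mu-\mu_0),\quad H=L_0^{-1}L.$$
*Assume that $F$ is smooth, $G$ is continuous, $F(0,H)=0$ and $D_uF(0,I)=I$. Then $C_{\rm adapt}\le G(0,I)$. If the encoder does not depend on $\theta_0$, then $C_{\rm non}\le G(0,I)$.*

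See Appendix A for the proof.

### 3.2 A Non-Adaptive Protocol for $m>d$

Define
$$s_j=(m-j)^{-1/2},\qquad A=\sum_{j=1}^ds_j,\qquad \omega=\frac{200d}{b'},\qquad \lambda=\frac{200A}{A+b},\qquad D_j^2=\omega\,e^{\lambda(s_1+\dots+s_j)}.$$

For each user, the shared randomness contains an independent unit-rate Poisson process $\{(z_k,t_k)\}$ on $\mathbb R^d\times(0,\infty)$. Each point carries an independent uniform label $y_k\in\{1,\dots,2^b\}$. The user proceeds as follows.

1. Form the density $g$ of $\mathcal N\big(\bar X,\ \hat L\,\mathrm{diag}(s_j^2D_j^2)\,\hat L^\top\big)$.
2. Select the point that minimizes $t_k/g(z_k)$.
3. Send its label.

The selected $z_k$ is a synthetic sample from $g$. The growth of $D_j$ hides the errors in $\hat L$, because an error inherited from coordinate $i$ is small compared with the fresh noise in much later coordinates. Faster growth makes the selected point easier for the server to detect, but less accurate. The parameter $\lambda$ balances these effects.

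**Theorem 3.2.** *If $m>d$, then $C_{\rm non}\le C\,(d^2/b')\,e^{C\Lambda}$.*

The decoder and the proof are in Appendix B.

### 3.3 Lower Bounds for Non-Adaptive Protocols

We first record what a short message can reveal about a Gaussian vector.

**Lemma 3.3.** *Let $\zeta$ be standard Gaussian in $\mathbb R^k$, and let $Y$ take at most $2^b$ values. Put $\bar\zeta=\mathbb E[\zeta\mid Y]$ and $J=\mathbb E|\bar\zeta|^2$. On $\{Y=y\}$, put $\ell=\log(1/\mathbb P(Y=y))$. Then:*

1. *$|\bar\zeta|^2\le2\ell$, $\ \mathbb E\ell\le b$, and $\mathbb P(\ell>x)\le e^{b-x}$. In particular $J\le2b$.*
2. *$J\le C\,(b\,\mathbb E|\bar\zeta|)^{2/3}$.*
3. *For fixed $k$, changing $Y$ on an event of probability $\delta$ changes $J$ by $o(1)$ as $\delta\to0$, uniformly in $Y$.*

*Proof.* For any integrable real random variable $T$, Jensen's inequality gives
$$\mathbb E[T\mid Y]\le\ell+\log\mathbb Ee^{T}. \tag{3}$$
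Taking $T=\langle v,\zeta\rangle$ and optimizing over $v$ gives $|\bar\zeta|^2\le2\ell$. The bounds on $\ell$ hold because there are at most $e^b$ messages.

Consequently $\mathbb E|\bar\zeta|^4\le Cb^2$. Part 2 follows from Hölder's inequality, $J\le(\mathbb E|\bar\zeta|)^{2/3}(\mathbb E|\bar\zeta|^4)^{1/3}$.

For part 3, write $k-J=\min_f\mathbb E|\zeta-f(Y)|^2$. Restricting to $|f|\le R$ raises the minimum by at most $\mathbb E[|\zeta|^2;|\zeta|>R]$. For such $f$, changing $Y$ alters the objective by at most $\sqrt\delta\,(\mathbb E(|\zeta|+R)^4)^{1/2}$. Let $\delta\to0$ and then $R\to\infty$. ∎

Fix $h<d$. For an encoder $q$ with output $Y$, define
$$J_q(\theta)=\mathbb E_\theta\big|\mathbb E_\theta[\zeta_{>h}\mid Y]\big|^2,\qquad \zeta_{>h}=(\zeta_{h+1},\dots,\zeta_d).$$

**Lemma 3.4.** *Let $\pi$ be a compactly supported prior under which $\mu_{>h}$ is independent of the other parameters and has a smooth density with finite Fisher information. If $\mathbb E_\pi J_q\le J$ for every $b$-bit encoder $q$, then $C_{\rm non}\ge(d-h)^2/J$.*

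*Proof.* Condition on $L$, $\mu_{\le h}$ and the shared randomness, and put $\nu=L^{-1}\mu$. A user's score for $\nu_j$ is $\zeta_j$, so the message has Fisher information $\mathbb E(\mathbb E[\zeta_j\mid Y])^2$ for $\nu_j$. The messages are independent, so their informations add.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the average Fisher information and the prior's Fisher information. Apply it to each $\nu_j$ with $j>h$. Convexity of $x\mapsto1/x$ then gives
$$\mathbb E|L^{-1}(\hat\mu-\mu)|^2\ge\frac{(d-h)^2}{nJ+O(1)},$$
where the $O(1)$ term depends only on $\pi$. ∎

**Theorem 3.5.** *If $m>d$, then $C_{\rm non}\ge c\,(d^2/b')\,e^{c\Lambda}$.*

*Proof.* We may assume that $\Lambda$ exceeds a large universal constant $\Lambda_0$. Otherwise the claim follows from the adaptive lower bound in Theorem 4.1. Since $\Lambda\le d/b$, we then have $b\le d$. Also $\Lambda\le a\le\sqrt m$. Put $h=\lfloor d/2\rfloor$.

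*Step 1: the group model.* Restrict $L$ to have unit diagonal, and identify $\theta$ with
$$\begin{pmatrix}1&0\\ \mu&L\end{pmatrix}\in\mathcal G.$$
Here $\mathcal G$ is the group of lower unitriangular matrices with rows and columns indexed by $0,\dots,d$.

By (2), the sufficient statistic is equivalent to the diagonal of $B$ together with
$$\theta U,\qquad U=\begin{pmatrix}1&0\\ \zeta&B\,\mathrm{diag}(B_{ii})^{-1}\end{pmatrix}.$$
Reveal the diagonal of $B$ to the server, which can only increase $J_q$. Given this diagonal, the entries $U_{ji}$ with $j>i$ are independent $\mathcal N(0,\sigma_i^2)$, where $\sigma_0=1$ and $\sigma_i=1/B_{ii}$. Chi-squared tail bounds give
$$\frac1{2m}\le\sigma_i^2\le\frac4m\qquad(1\le i\le h), \tag{4}$$
except with probability $Cde^{-cm}\le Ce^{-c\Lambda}$. By Lemma 3.3, the exceptional event contributes at most $Cbe^{-c\Lambda}$ to $J_q$. Fix a diagonal satisfying (4).

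*Step 2: periodic encoders.* For large $\rho$, let
$$\Gamma=\{\gamma\in\mathcal G:\gamma_{ji}\in\rho^{j-i}\mathbb Z\},\qquad \mathcal F=\{\theta\in\mathcal G:0\le\theta_{ji}<\rho^{j-i}\text{ for }j>i\}.$$
Row reduction shows that $\mathcal F$ is a fundamental domain for the compact manifold $\mathcal M=\Gamma\backslash\mathcal G$. Normalized Lebesgue measure on $\mathcal F$ is a probability measure on $\mathcal M$ that is invariant under right multiplication.

Choose the prior so that the variables $\theta_{ji}/\rho^{j-i}$ are i.i.d. Give them a fixed smooth density with finite Fisher information and compact support in $(0,1)$, flat enough that their joint density is at most $2$. Since
$$\frac{(\theta U)_{ji}}{\rho^{j-i}}=\frac{\theta_{ji}}{\rho^{j-i}}+\sum_{i<l\le j}\frac{\theta_{jl}}{\rho^{j-l}}\,\frac{U_{li}}{\rho^{l-i}},$$
we have $\mathbb P(\theta U\notin\mathcal F)\to0$ as $\rho\to\infty$.

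Let $\tilde q$ be the $\Gamma$-periodic encoder that agrees with $q$ on $\mathcal F$. By part 3 of Lemma 3.3, uniformly in $q$,
$$\mathbb E_\pi J_q\le2\int_{\mathcal M}J_{\tilde q}+o(1).$$

*Step 3: conclusion.* Theorem C.1 bounds the integral by $Cbe^{-c\Lambda}$. Average over the diagonal of $B$, using bounded convergence for the $o(1)$ term. Then fix $\rho$ large enough and apply Lemma 3.4. ∎

Two further lower bounds are proved in Appendices D and E.

**Theorem 3.6.** *If $m\le d$, then $C_{\rm non}=\infty$ for every $b$.*

**Theorem 3.7.** *Let $b=1$, $m>d$ and $\kappa\ge1$. If (1) is restricted to covariance matrices of condition number at most $\kappa$, its value is at least $c\,d^2\min\{\kappa,d^2/m\}^{1/6}$.*

## 4 Adaptive Protocol

### 4.1 A Two-Round Protocol

The server broadcasts the pilot estimate $(\mu_0,L_0)$. Each remaining user is assigned $b'$ coordinates uniformly at random, and sends the signs of those coordinates of $L_0^{-1}(\bar X-\mu_0)$.

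**Theorem 4.1.** *For all $d,m,b\ge1$, we have $c\,d^2/b'\le C_{\rm adapt}\le\pi d^2/(2b')$. The lower bound holds even when $\Sigma=I$ is known.*

*Proof.* Let $V_j$ be $(d/b')\sqrt{\pi/2}$ times the reported sign if coordinate $j$ was assigned, and $0$ otherwise. Then $|V|^2=\pi d^2/(2b')$ and
$$\mathbb EV_j=\sqrt{\pi/2}\,\big(2\Phi(u_j/|H_j|)-1\big),$$
where $H_j$ is row $j$ of $H$ and $\Phi$ is the standard normal distribution function. Lemma 3.1 gives the upper bound.

For $\mathcal N(\mu,\sigma^2I)$ with $\mu\in[-1,1]^d$ and $nb'\ge d\sigma^2$, every sequential $b$-bit protocol has worst-case squared error at least $c\sigma^2d^2/(nb')$ (Barnes, Han and Özgür, 2020, Corollary 5). By sufficiency of $\bar X$, this applies with $\sigma^2=1/m$. ∎

### 4.2 Suboptimality of Non-Adaptive Protocols

Theorem 2.1 follows by combining Theorems 3.2, 3.5, 3.6 and 4.1. One broadcast therefore attains the optimal order for every $m$. Local samples can replace that broadcast at constant cost exactly when $m>d$ and $d^2/(mb)$ is bounded. Indeed, $\frac12\min\{a,a^2/b\}\le\Lambda\le a^2/b$ and $b\ge1$, so $\Lambda$ is bounded exactly when $a^2/b$ is.

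## 5 Conclusion and Future Work

For Gaussian mean estimation with unrestricted unknown covariance, the asymptotic adaptivity gap is infinite for $m\le d$ and is governed by the single quantity $\Lambda$ for $m>d$.

We have not determined the constant in the exponent or the sharp dependence on the condition number. Our results concern $n\to\infty$ with $d,m,b$ fixed, and we have not optimized the number of users spent on the pilot. The non-adaptive protocol uses shared randomness, and we make no claim about its computational efficiency. Extending the upper bound to log-concave distributions is another natural problem.

## Appendix A. Proof of Lemma 3.1

Fix $K$ and $\varepsilon\in(0,1)$. Divide $\varepsilon n$ users evenly among the queries $\mathbf 1\{\langle v,X_1\rangle<t\}$. Here $X_1$ is the user's first sample, $t\in\{0,1\}$, and $v$ is a coordinate vector or a sum of two distinct coordinate vectors.

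The two probabilities for each $v$ determine $\langle v,\mu\rangle$ and $v^\top\Sigma v$ smoothly. Hence $\theta\in K$ is a Lipschitz function of the vector of all these probabilities. Let $\theta_0\in K$ have the probability vector nearest to the observed frequencies. Then $\mathbb E|\theta_0-\theta|^4=O(n^{-2})$ uniformly on $K$.

The other users apply the given encoder with independent shared randomness. The server outputs $\hat\mu=\mu_0+L_0\bar V$, where $\bar V$ is the average of their vectors $V$.

Given $\theta_0$, the bias is $L_0(F(u,H)-u)$. The assumptions on $F$ give
$$F(u,H)-u=\int_0^1\big(D_uF(tu,H)-I\big)u\,dt=O(|\theta_0-\theta|^2).$$
So the bias contributes $O(n^{-2})$ to the squared error. The total conditional variance of $L^{-1}\hat\mu$ is at most $\|H^{-1}\|^2G(u,H)/((1-\varepsilon)n)$.

The pair $(u,H)$ stays in a compact set and tends to $(0,I)$ in probability, uniformly on $K$. The limiting scaled risk is therefore at most $G(0,I)/(1-\varepsilon)$. Let $\varepsilon\to0$. If the encoder does not depend on $\theta_0$, all users can transmit simultaneously. ∎

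## Appendix B. Proof of Theorem 3.2

We verify the hypotheses of Lemma 3.1. The map $(z,t)\mapsto(L_0^{-1}(z-\mu_0),\,t\det L_0)$ preserves the law of the Poisson process. If the samples are transformed by the same affine map, the selected index does not change. It therefore suffices to construct $V$ for $\theta_0=(0,I)$, with true parameter $(u,H)$.

The region $\{t/g(z)\le x\}$ has volume $x$. Given the data, the selected point $(Z,\tau)$ therefore has density $e^{-t/g(z)}$. Equivalently, $Z\sim g$ and $\tau=g(Z)\mathcal E$, where $\mathcal E$ is an independent standard exponential variable.

At $(u,H)=(0,I)$,
$$Z=\zeta+B\,\mathrm{diag}(s_jD_j)\,\gamma,\qquad v_j:=\mathbb EZ_j^2=1+D_j^2+\sum_{i<j}s_i^2D_i^2,$$
where $\gamma$ is an independent standard Gaussian vector. Since $(d-i)s_i^2\le1$,
$$\sum_jv_j\le3dD_d^2=3d\,\omega\,e^{\lambda A}. \tag{5}$$

Let $g_0$ be the density of $\mathcal N(0,\mathrm{diag}(v_j))$. Define
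$$\Delta=\mathbb E_{(0,I)}\log\frac{g(Z)}{g_0(Z)},\qquad M=80\,e^{40(\Delta+1)}.$$

**The decoder.** Put
$$\psi(z,t)=z\,e^{-t/(Mg_0(z))},\qquad V'=\sum_k\psi(z_k,t_k)\,\frac{\mathbf 1\{y_k=Y\}-2^{-b}}{1-2^{-b}}.$$
The sum converges absolutely because $\psi$ is integrable. The selected point contributes $\psi(Z,\tau)$. Given the points, the data and $Y$, all other terms are independent and centered, and their scalar factors have variance $1/(2^b-1)$. Since $\int|\psi|^2=\frac M2\sum_jv_j$,
$$\mathbb EV'=\mathbb E\psi(Z,\tau),\qquad \mathbb E|V'|^2\le\mathbb E|Z|^2+M2^{-b}\sum_jv_j. \tag{6}$$

The mean is smooth in $(u,H)$, being a Gaussian expectation of a function of the samples with at most linear growth. The second-moment bound is continuous in $(u,H)$. The mean vanishes when $u=0$, because $(Z,\tau)$ and $(-Z,\tau)$ then have the same law.

**The derivative.** Changing $u$ translates $Z$ and leaves $\tau$ fixed. With $w=\tau/(Mg_0(Z))$, the derivative of $\mathbb EV'$ at $(0,I)$ has entries
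$$\mathbb E\big[e^{-w}(\delta_{jk}-wZ_jZ_k/v_k)\big].$$
For a diagonal sign matrix $Q$, the substitution $(\zeta,B,\gamma)\mapsto(Q\zeta,QBQ,Q\gamma)$ preserves the joint law and sends $(Z,\tau)$ to $(QZ,\tau)$. So the derivative is diagonal. Call its entries $c_j$.

Since $\mathbb E[g_0(Z)/g(Z)]=1$, the negative part of $\log(g(Z)/g_0(Z))$ has mean at most $1$. By Markov's inequality, this logarithm exceeds $40(\Delta+1)$ with probability at most $1/40$. Also $\mathbb P(\mathcal E>4)<1/40$. Hence $\mathbb P(w>1/20)\le1/20$.

Given $B$, the variable $Z_j$ is Gaussian. Its variance is a constant plus a positive combination of squared Gaussians, and so has second moment at most $3v_j^2$. Thus $\mathbb EZ_j^4\le9v_j^2$. Using $we^{-w}\le1/e$ and Cauchy–Schwarz,
$$c_j\ge\Big(\frac{19}{20}\Big)^2-\frac1{20}-\frac3{e\sqrt{20}}>\frac12.$$

Take $V_j=V_j'/c_j$. Lemma 3.1, (5) and (6) give
$$C_{\rm non}\le12\,d\,\omega\,e^{\lambda A}\,(1+M2^{-b}). \tag{7}$$

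**The size of $M$.** A direct Gaussian calculation gives
$$\Delta=\frac12\sum_j\log\frac{v_j}{D_j^2}-\sum_j\mathbb E\log(s_jB_{jj}).$$
The standard digamma bound $\mathbb E\log(\chi_k^2/k)\ge-2/k$ shows that $-\sum_j\mathbb E\log(s_jB_{jj})\le\sum_js_j^2\le A$. Since $s_j$ increases with $j$,
$$\sum_{j>i}\frac{D_i^2}{D_j^2}\le\sum_{k\ge1}e^{-\lambda ks_i}\le\frac1{\lambda s_i}.$$
Using $\log x\le x-1$, we obtain
$$\Delta\le\frac d{2\omega}+\frac A{2\lambda}+A,\qquad\text{so}\qquad 40\Delta\le\frac b5+41A.$$

An integral comparison gives $A\le2d/\sqrt{m-1}\le3a$. Hence $\lambda A\le1800\Lambda$ and
$$\log(M2^{-b})\le C+0.41\,(300a-b).$$
If $b\ge300a$, the right side is at most $C$. Otherwise $a\le301\Lambda$, and it is at most $C+C\Lambda$. Substituting into (7) proves the theorem. ∎

## Appendix C. Upper Bound on the Fisher Information of Periodic Encoders

We use the setting of the proof of Theorem 3.5. Thus $m>d$, $\Lambda\ge\Lambda_0$, $b\le d$ and $h=\lfloor d/2\rfloor$, and (4) holds. Integrals and norms are taken on $\mathcal M$.

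**Theorem C.1.** *Every $b$-bit encoder $q$ on $\mathcal M$ satisfies $J:=\int J_q\le Cbe^{-c\Lambda}$.*

We first prove an uncertainty inequality. It yields two bounds on $J$, one useful for short messages and one for long messages. Together they prove the theorem.

### C.1 Preliminaries

Let $E_{ji}$ be the matrix units. For $j>i$, define
$$\partial_{ji}f(\theta)=\frac d{dt}f\big(\theta(I+tE_{ji})\big)\Big|_{t=0}.$$
This flow adds $t$ times column $j$ to column $i$ and preserves the measure on $\mathcal M$. Put
$$\nabla=(\partial_{j0})_{j>h},\qquad \mathcal D_i=(\partial_{ji})_{j>i},\qquad \mathcal D=(\mathcal D_1,\dots,\mathcal D_h).$$
Every component of $\nabla$ commutes with every component of $\mathcal D$, because the corresponding matrix units commute.

We have $U=U_0U_1\cdots U_{d-1}$, where the factors $U_i=I+\sum_{j>i}U_{ji}E_{ji}$ are independent. For fixed $i$ the fields $\partial_{ji}$ commute, so
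$$P_if(\theta):=\mathbb Ef(\theta U_i)=e^{-\sigma_i^2\mathcal L_i/2}f(\theta),\qquad \mathcal L_i=-\sum_{j>i}\partial_{ji}^2.$$

Let $q_y$ be the probability that the encoder outputs $y$, as a function of its input. Absorb $P_{h+1}\cdots P_{d-1}$ into $q$, so that from now on $U=U_0\cdots U_h$. The message probabilities and their Fisher information are
$$p_y=P_0P_1\cdots P_hq_y,\qquad J=\sum_y\int\frac{|\nabla p_y|^2}{p_y}.$$
By part 3 of Lemma 3.3, $J$ is continuous under $L^1$ approximation of $q$. We may therefore assume that each $q_y$ is smooth and strictly positive.

A function on $\mathcal M$ is periodic in $\mu$, so it has a Fourier series $f=\sum_\xi f_\xi(L)e^{\mathrm i\langle\xi,\mu\rangle}$. Define the *whitened frequency*
$$\eta=L^\top\xi.$$
If $\gamma$ is the lower $d\times d$ block of an element of $\Gamma$, then $f_\xi(\gamma L)=f_{\gamma^\top\xi}(L)$. Consequently, multiplying $f_\xi(L)$ by a bounded function of $\eta$ defines an operator on $L^2(\mathcal M)$. We use the same symbol for the function and the operator.

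The field $\partial_{j0}$ is multiplication by $\mathrm i\eta_j$, and $P_0$ is multiplication by $e^{-|\eta|^2/2}$. For $i\ge1$, the flow of $\partial_{ji}$ changes $\eta_i$ to $\eta_i+t\eta_j$ and fixes the other coordinates of $\eta$.

Define
$$R_i=(\eta_i^2+\dots+\eta_d^2)^{1/2},\qquad w_i=\frac{R_{i+1}}{R_i},\qquad W=w_1\cdots w_h=\frac{R_{h+1}}{|\eta|},$$
with $0/0=0$. Thus $W$ measures the share of the whitened frequency that lies in the last $d-h$ coordinates.

### C.2 An Uncertainty Inequality

**Lemma C.2.** *Let $1\le i\le h$, $\alpha\ge1$ and $\sigma>0$, with $\sigma\sqrt\alpha\le1$. Every smooth $f$ on $\mathcal M$ satisfies*
$$\|w_i^\alpha f\|_2^2\le\Big(1-\frac{\sigma\sqrt\alpha}2\Big)\|f\|_2^2+\sigma^2\|\mathcal D_if\|_2^2.$$

*Proof.* Where $R_{i+1}>0$, put
$$\phi=\frac{\sqrt\alpha\,\eta_i}{(R_{i+1}^2+\alpha\eta_i^2)^{1/2}},\qquad v_j=\frac{\phi\,\eta_j}{R_{i+1}}\quad(j>i).$$
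Where $R_{i+1}=0$, put $\phi=1$ and $v=0$. Both sets are invariant under the flows of $\mathcal D_i$. On both,
$$|v|\le|\phi|,\qquad \sum_{j>i}\partial_{ji}v_j=\sqrt\alpha\,(1-\phi^2)^{3/2},\qquad w_i^{2\alpha}\le1-\phi^2.$$
The last relation is Bernoulli's inequality.

The expression $\sum_\xi v_j(L^\top\xi)|f_\xi(L)|^2$ is a function on $\mathcal M$, so its derivative along $\partial_{ji}$ integrates to zero. Termwise differentiation is valid because $f$ is smooth, $|v_j|\le1$ and $|\partial_{ji}v_j|\le\sqrt\alpha$. Summing over $j$ and applying Cauchy–Schwarz gives
$$\sqrt\alpha\,\big\langle(1-\phi^2)^{3/2}f,f\big\rangle\le2\|\phi f\|_2\|\mathcal D_if\|_2.$$

Multiply by $\sigma/2$ and use $(1-x)^{3/2}\ge1-\frac32x$. This gives
$$\frac{\sigma\sqrt\alpha}2\|f\|_2^2\le\frac34\|\phi f\|_2^2+\sigma\|\phi f\|_2\|\mathcal D_if\|_2\le\|\phi f\|_2^2+\sigma^2\|\mathcal D_if\|_2^2.$$
Finally, $\|w_i^\alpha f\|_2^2\le\|f\|_2^2-\|\phi f\|_2^2$. ∎

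The gains from different columns multiply.

**Lemma C.3.** *For $1\le\alpha\le m/4$,*
$$\|W^\alpha P_1\cdots P_h\|_{2\to2}\le e^{-a\sqrt\alpha/20}.$$

*Proof.* By (4), $\sigma_i\sqrt\alpha\le1$. Put $\delta_i=\sigma_i\sqrt\alpha/2$ and apply Lemma C.2 to $P_if$. The spectral theorem and the inequality $1-\delta_i+x\le e^{x-\delta_i}$ give
$$\|w_i^\alpha P_if\|_2^2\le\big\langle(1-\delta_i+\sigma_i^2\mathcal L_i)e^{-\sigma_i^2\mathcal L_i}f,f\big\rangle\le e^{-\delta_i}\|f\|_2^2.$$

For $1\le l<i$, the operator $P_l$ changes only $\eta_l$, so it commutes with $w_i$. Hence
$$W^\alpha P_1\cdots P_h=(w_1^\alpha P_1)(w_2^\alpha P_2)\cdots(w_h^\alpha P_h).$$
Its norm is at most $\exp(-\frac14\sqrt\alpha\sum_{i=1}^h\sigma_i)$. Now use (4) and $h\ge d/3$. ∎

### C.3 A Bound for Short Messages

**Lemma C.4.** $J\le Cb^3e^{-c\Lambda}$.

*Proof.* Write $\|\nabla p\|_1=\sum_y\int|\nabla p_y|$. Part 2 of Lemma 3.3 and concavity give
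$$J\le C\,(b\|\nabla p\|_1)^{2/3}. \tag{8}$$

Let $\mathcal L=-\frac12\sum_{j>h}\partial_{j0}^2$, which is multiplication by $R_{h+1}^2/2$. The operator $e^{-t\mathcal L}$ raises the variance of each coordinate of $\zeta_{>h}$ to $1+t$. Part 1 of Lemma 3.3 therefore gives
$$\|\nabla e^{-t\mathcal L}p\|_1\le\sqrt{2b/(1+t)}\le\sqrt{2b}\;t^{-1/4}. \tag{9}$$

For an integer $r\ge1$ and $\tau>0$, we split $p$ using the filter $\Psi(\tau\mathcal L)$, where
$$\Psi(z)=1-\Big(\frac z{1+z}\Big)^r=\int_0^\infty k(t)e^{-tz}\,dt.$$
The representation exists, with $k$ equal to $e^{-t}$ times a polynomial, because $\Psi$ is a polynomial in $(1+z)^{-1}$ with no constant term.

*Low frequencies.* On the imaginary axis, $|\Psi(z)|\le r/|1+z|$ and $|\Psi'(z)|\le r/|1+z|^2$. Plancherel's theorem gives $\|(1+t)k\|_{L^2(0,\infty)}\le2r$. Cauchy–Schwarz then gives $\int|k(t)|\,t^{-1/4}dt\le3r$. By (9),
$$\|\nabla\Psi(\tau\mathcal L)p\|_1\le5r\sqrt b\;\tau^{-1/4}. \tag{10}$$

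*High frequencies.* Put $\alpha=2r+1$. The multiplier of $\nabla(I-\Psi(\tau\mathcal L))P_0$ has norm at most
$$\tau^rR_{h+1}^{\alpha}e^{-|\eta|^2/2}\le\tau^r\alpha^{\alpha/2}W^\alpha=\sqrt\alpha\,(\tau\alpha)^rW^\alpha.$$
Suppose $\alpha\le m/4$. Bounding each $L^1$ norm by an $L^2$ norm and applying Lemma C.3 to each $q_y$ gives
$$\|\nabla(I-\Psi(\tau\mathcal L))p\|_1\le2^b\sqrt\alpha\,(\tau\alpha)^re^{-a\sqrt\alpha/20}. \tag{11}$$

*Choice of parameters.* Let $\alpha$ be the least odd integer that is at least $(60a/\Lambda)^2$, and let $\tau=e^{\Lambda/3600}/\alpha$. Recall that $a/\Lambda=1+b/a$ and $1\le a\le\sqrt m$. Then $\alpha\le7200a^2/\Lambda^2$. Thus $\alpha\le Cb^2$, and $\alpha\le m/4$ if $\Lambda_0\ge170$. Moreover,
$$\frac{a\sqrt\alpha}{20}\ge3(a+b),\qquad (\tau\alpha)^r\le e^{a^2/\Lambda}=e^{a+b}.$$

The right side of (11) is therefore at most $\sqrt\alpha\,e^{-(a+b)}\le Cbe^{-\Lambda}$. The right side of (10) is at most $Cb^3e^{-\Lambda/14400}$. Substituting into (8) proves the lemma. ∎

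### C.4 A Bound for Long Messages

**Lemma C.5.** *If $J\ge1$, then $J\le4b\,e^{-cd^2/(mb)}$.*

*Proof.* For $t\in[\frac12,1]$, let $p^t$ be the message probabilities when each coordinate of $\zeta_{>h}$ has variance $t$. Thus $p^1=p$ and $\partial_tp^t=-\mathcal Lp^t$. Write $\mathbb E_t$ for expectation when $\theta$ is uniform on $\mathcal M$ and $Y\sim p^t(\theta)$. Put
$$\ell=\log\frac1{p^t_Y(\theta)},\qquad J(t)=\mathbb E_t|\nabla\log p^t|^2.$$
By Lemma 3.3,
$$|\nabla\log p^t|^2\le\sum_{j=1}^d|\partial_{j0}\log p^t|^2\le4\ell. \tag{12}$$

*Step 1: the score in the covariance directions.* Replacing $\theta$ by $\theta(I+\varepsilon E_{ji})$ has the same effect on $\theta U$ as adding $\varepsilon$ times row $i$ of $U$ to row $j$. Gaussian integration by parts gives $\partial_{ji}\log p^t_Y=\mathbb E[T_{ji}\mid\theta,Y]$, where
$$T_{ji}=\sum_{l\le i}\frac{U_{il}U_{jl}}{\operatorname{Var}U_{jl}}=\frac{\gamma_{ji}}{\sigma_i}+\sum_{l<i}\beta_{jl}\,\gamma_{il}\gamma_{jl}\qquad(1\le i\le h,\ j>i).$$
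Here $\gamma_{jl}$ is $U_{jl}$ scaled to unit variance. We have $\beta_{jl}=1$, except that $\beta_{j0}=t^{-1/2}\le\sqrt2$ for $j>h$.

Suppose $\sum x_{ji}^2=1$. The linear part of $\sum x_{ji}T_{ji}$ is Gaussian with variance at most $2m$. The remainder is a sum of $h$ independent centered Gaussian quadratic forms, one for each $l$, each with Frobenius norm at most $\sqrt2$. Diagonalizing these forms, and using Cauchy–Schwarz to separate the two parts, gives
$$\log\mathbb E\exp\Big(z\sum x_{ji}T_{ji}\Big)\le Cmz^2\qquad(|z|\le c).$$
Apply (3) with $z=\min\{c,\sqrt{\ell/m}\}$ and optimize over $x$. We obtain
$$|\mathcal D\log p^t|^2\le C(m\ell+\ell^2). \tag{13}$$
Since $b\le m$, it follows that $\mathbb E_t|\mathcal D\log p^t|^2\le Cmb$.

*Step 2: choosing $t$.* If $u$ and $p>0$ both solve $\partial_tf=-\mathcal Lf$, integration by parts gives
$$\frac d{dt}\int\frac{u^2}p=-\int p\,\Big|\nabla\frac up\Big|^2.$$
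The fields $\nabla$ and $\mathcal D$ commute with $\mathcal L$. Taking $u$ to be the components of $\nabla p^t_y$ shows that $J(t)\ge J\ge1$. Taking $u$ to be the components of $\mathcal Dp^t_y$ shows that
$$\int_{1/2}^1\mathbb E_t|\nabla\mathcal D\log p^t|^2\,dt\le\mathbb E_{1/2}|\mathcal D\log p^{1/2}|^2\le Cmb.$$
Fix $t$ with $\mathbb E_t|\nabla\mathcal D\log p^t|^2\le Cmb$.

*Step 3: an energy bound.* Let $f$ be the vector of all functions $2\partial_{j0}\sqrt{p_y^t}$, indexed by $y$ and $j>h$. Then $\|f\|_2^2=J(t)$. By the product rule,
$$\|\mathcal Df\|_2^2\le2\,\mathbb E_t|\nabla\mathcal D\log p^t|^2+\tfrac12\,\mathbb E_t\big[|\mathcal D\log p^t|^2\,|\nabla\log p^t|^2\big].$$

By (13), the event $\ell\le2b$ contributes at most $CmbJ(t)$ to the last expectation. By (12) and (13), the event $\ell>2b$ contributes at most $Cm\,\mathbb E_t[\ell^3;\ell>2b]$. This is at most $Cm$, because $\mathbb P(\ell>x)\le e^{-x/2}$ for $x\ge2b$. Since $J(t)\ge1$, there is a universal $C_1\ge1$ with
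$$\|\mathcal Df\|_2^2\le N\|f\|_2^2,\qquad N=C_1mb.$$

*Step 4: applying the uncertainty inequality.* Apply Lemma C.2 to each component of $f$, with $\alpha=1$ and $\sigma=h/(4N)\le1$. Summing over $i$ gives
$$\Big\langle\sum_{i=1}^h(1-w_i^2)f,f\Big\rangle\ge\Big(\frac{\sigma h}2-\sigma^2N\Big)\|f\|_2^2=\frac{h^2}{16N}\|f\|_2^2.$$

The Fourier coefficients of $f$ vanish where $R_{h+1}=0$. Elsewhere, $\sum_i(1-w_i^2)\le\log W^{-2}$. Jensen's inequality, for the probability measure proportional to $|f_\xi(L)|^2$, gives
$$\|W^{-1}f\|_2^2\ge e^{h^2/(16N)}J(t).$$
On the other hand, $W^{-1}R_{h+1}=|\eta|$. So (12) gives
$$\|W^{-1}f\|_2^2\le\mathbb E_t\sum_{j=1}^d|\partial_{j0}\log p^t|^2\le4b.$$
Therefore $J\le J(t)\le4be^{-h^2/(16N)}$. ∎

### C.5 Combined Bound

If $J\ge1$, Theorem C.1 follows from Lemma C.5, since $d^2/(mb)\ge\Lambda$. If $J<1$, Lemma C.4 gives
$$J\le J^{1/3}\le Cb\,e^{-c\Lambda/3}.$$
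This proves Theorem C.1. ∎

## Appendix D. Proof of Theorem 3.6

Take $h=d-1$. Let the first $d-1$ coordinates of each sample be standard Gaussian, and collect them in an $m\times(d-1)$ matrix $x$. Let the vector of last coordinates be $\nu+\sigma\varepsilon$, where
$$\nu=\mu_d\mathbf 1+x\beta,\qquad \varepsilon\sim\mathcal N(0,I_m).$$
This is a Gaussian submodel with parameters $(\mu_d,\beta,\sigma)$. In it $\zeta_d=\langle\mathbf 1,\varepsilon\rangle/\sqrt m$, so $J_q\le\mathbb E|\mathbb E[\varepsilon\mid Y,x]|^2$.

Let $\log\sigma$ be uniform on $[0,N]$. Independently, let $(\mu_d,\beta)/\rho$ have a fixed smooth, compactly supported product density with finite Fisher information. Because $m\le d$, the matrix $(\mathbf 1,x)$ has rank $m$ almost surely. Given $x$, the vector $\nu/\rho$ therefore has a smooth, compactly supported density $\pi_x$ on $\mathbb R^m$.

Fix $x$. Let $p_y(\nu,\sigma)$ be the message probabilities, and let $\mathcal H=-\sum_yp_y\log p_y\in[0,b]$. Write $\Delta_\nu$ for the Laplacian. The heat equation $\partial_\sigma p_y=\sigma\Delta_\nu p_y$ gives a local form of de Bruijn's identity:
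$$\sigma^2\sum_y\frac{|\nabla_\nu p_y|^2}{p_y}=\sigma\,\partial_\sigma\mathcal H-\sigma^2\Delta_\nu\mathcal H.$$
The left side equals the mean of $|\mathbb E[\varepsilon\mid Y,x]|^2$ given $x$.

Average over $\sigma$ and $\nu$, and integrate by parts in $\nu$. Together with Lemma 3.3, this bounds the average by
$$\min\Big\{2b,\ \frac{b+be^{2N}\rho^{-2}\|\Delta_\nu\pi_x\|_1}N\Big\}.$$
The bound does not depend on the encoder. Average over $x$ and let $\rho\to\infty$. Bounded convergence gives $\sup_q\mathbb E_\pi J_q\le b/N+o(1)$. By Lemma 3.4, $C_{\rm non}\ge N/b$ for every $N$. ∎

## Appendix E. Proof of Theorem 3.7

Put $N=\min\{\kappa,d^2/m\}$. If $N<256$, the claim follows from Theorem 4.1. Otherwise let $\rho=N^{1/4}/4\ge1$ and $h=\lfloor d/2\rfloor$. Take
$$L=\begin{pmatrix}I_h&0\\ Q&I_{d-h}\end{pmatrix},$$
where $Q$ has i.i.d. $\mathcal N(0,\rho^2/d)$ entries. Since $\mathbb E\|Q\|\le\sqrt2\,\rho$, we have $\|Q\|\le3\rho$ with probability at least $1/2$. On that event, $\Sigma$ has condition number at most $(4\rho)^4\le\kappa$.

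Partition $B$ into blocks $B^{11},B^{21},B^{22}$, and reveal the diagonal blocks to the server. By (2), the user's remaining data are $\bar X$ and $Q+B^{21}(B^{11})^{-1}$. Except with probability $e^{-m/2}$, we have $\|B^{11}\|\le3\sqrt m$. The data can then be simulated from $\bar X$ and
$$Q'=Q+\frac{Z}{3\sqrt m},$$
where $Z$ is a standard Gaussian matrix. So it suffices to treat encoders of $(\bar X,Q')$.

Give $\mu$ a nearly flat smooth prior on a large cube. As in the proof of Theorem 3.5, we may make the encoder periodic in $\bar X$ and take $\mu$ uniform on the torus, at the cost of a factor $2$ and an $o(1)$ term.

Let $q$ be the probability of sending one fixed message, and let $p(\mu,Q)=\mathbb E\,q(\bar X,Q')$. At frequency $\xi=(\xi',\xi'')$, the Fourier coefficient of $\nabla p$ is
$$\mathrm i\,\xi''e^{-|\eta|^2/2}\,\mathbb E[q_\xi(Q')\mid Q],\qquad \eta=(\xi'+Q^\top\xi'',\ \xi'').$$

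Suppose $\xi''\ne0$. Then $\xi'+Q^\top\xi''$ is Gaussian with covariance $\rho^2|\xi''|^2I_h/d$. Bounding its density by its maximum shows that, for a small universal $c_0$, the event
$$\Omega=\{|\xi'+Q^\top\xi''|\le c_0\rho|\xi''|\}$$
has probability at most $e^{-h}$. The factor $|\xi''|e^{-|\eta|^2/2}$ is at most $C/\rho$ outside $\Omega$, and at most $1$ on $\Omega$.

Corresponding entries of $Q$ and $Q'$ have squared correlation $1/(1+\delta)$, where $\delta=d/(9m\rho^2)\le1$. By Gaussian hypercontractivity (Nelson, 1973), conditional expectation given $Q$ is a contraction from $L^2(Q')$ to $L^{2+\delta}(Q)$. Hölder's inequality then gives
$$\mathbb E\Big[\mathbf 1_\Omega\,\big|\mathbb E[q_\xi(Q')\mid Q]\big|^2\Big]\le e^{-h\delta/3}\,\mathbb E|q_\xi(Q')|^2.$$

Here $h\delta/3\ge N/(81\rho^2)\ge\rho^2$. Summing over $\xi$ gives $\mathbb E|\nabla p|^2\le C/\rho^2$. By part 2 of Lemma 3.3, $\mathbb EJ_q\le C\rho^{-2/3}$. The exceptional event for $B^{11}$ is absorbed into this bound because $m\ge N$.

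Conditioning the prior on $\|Q\|\le3\rho$ makes it compactly supported and at most doubles the bound. Lemma 3.4 now gives the lower bound $cd^2\rho^{2/3}\ge cd^2N^{1/6}$. ∎
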